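# Learning from Fuzzy Labels by Random Resampling: A Short Proof and a Sharp Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article revisits Campagner's generalization bound for Random Resampling-based Learning (RRL), an ensemble method for learning from fuzzy labels. The bound contains a term $K_n$ whose value is specified only in its proof. If $K_n$ is left free, as in the printed statement, the bound has a one-line proof but is vacuous. If $K_n$ has the intended value, we show that the bound is false, so no proof at the intended strength exists. We then give a short proof of a corrected bound, under three additional assumptions that describe kernel methods with a convex loss. The original inequality holds in this setting with $K_n=2(m-1)\beta^2$, where $m$ is the sample size and $\beta$ compares the label distribution with the belief function induced by the fuzzy labels. This value is asymptotically optimal for every distribution for which the original bound is finite. The only external tools are symmetrization and McDiarmid's inequality.

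*Key words:* Weakly Supervised Learning, Fuzzy Labels, Ensemble Learning, Generalization Bounds, Belief Functions

## 1. Introduction

Annotators are often unable to name the class of an instance, although they can say how plausible each class is. Learning from fuzzy labels (LFL) models this form of weak supervision by replacing each label with a possibility distribution [6]. One way to learn from such data is to minimize an optimistic version of the loss [6]. Another is the RRL algorithm of Campagner [3], which draws precise pseudo labels at random, trains ordinary supervised models on them, and averages the models.

The main guarantee for RRL is Theorem 3.5 of [3]. It bounds the difference between the optimistic empirical risk of the ensemble and the best true risk in the base class. The only proof we know of is the original one, which combines a theorem on random features [10], a Natarajan-dimension bound for LFL, and a PAC-Bayes inequality [12]. The printed statement only says which quantities its term $K_n$ depends on. The proof chooses a value $K_n\le\ln n$, where $n$ is the ensemble size, and the subsequent discussion relies on the resulting term tending to zero.

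These two readings have to be separated. We show that:

1. the printed statement holds, for a trivial reason, with $K_n=2(m-1)$, and its hypotheses allow no asymptotically smaller value;
2. the intended statement, with $K_n\le \ln n$, has a counterexample for every distribution with imprecise labels and a finite bound;
3. for a kernel class, a convex loss and a base learner that minimizes empirical risk, the inequality has a short proof with the asymptotically optimal value $K_n=2(m-1)\beta^2$.

Thus, we do not prove the intended statement, since it is false. Our informative replacement uses assumptions that the printed statement does not list.

The closest earlier argument is that of Wang and Chau [13, Theorem 5]. They bound the risk of a two-head classifier trained on credal labels by combining convexity, uniform convergence and an additive penalty for imprecision. Our proof has the same three ingredients. It treats a different algorithm, does not require the labels to cover the true conditional distribution, and identifies the optimal penalty. For set-valued labels and the 0-1 loss, Wang et al. [14, Proposition 1] bound the gap between optimistic and true risk, while Liu and Dietterich [7] prove learnability in the realizable case. Our uniform convergence step is a variant of Maurer's contraction argument [8], and the use of Jensen's inequality for bagging goes back to Breiman [2].

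## 2. Background

### 2.1. Fuzzy Labels and Random Resampling

Let $X$ be a feature space and $Y$ a finite set with $|Y|\ge2$. A *fuzzy label* is a function $\pi:Y\to[0,1]$ with maximum $1$. Triples $(x,y,\pi)$ are drawn from a distribution $\tilde m$ under which $\pi(y)>0$ almost surely. The learner receives a sample $S$ of $m\ge2$ independent pairs $(x_i,\pi_i)$.

A hypothesis is a function $h:X\to\mathbb R^Y$, with coordinates $h^u$, and $|\cdot|$ is the Euclidean norm. A loss is a function $l:V\times Y\to[0,1]$, where $V\subseteq\mathbb R^Y$ is convex and contains all values of the hypotheses in the class $\mathcal H$. As usual, we take the minima below to be attained and the suprema to be measurable.

**Definition 2.1.** Given $\pi$, draw $\alpha$ uniformly from $(0,1]$ and let $\Gamma=\{u:\pi(u)\ge\alpha\}$. A *pseudo label* $y'$ is a uniformly drawn element of $\Gamma$. The *optimistic loss* and the *pseudo label loss* are
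$$l^o(v,\pi)=\mathbb E\Big[\min_{u\in\Gamma}l(v,u)\,\Big|\,\pi\Big],\qquad l^p(v,\pi)=\mathbb E\big[l(v,y')\,\big|\,\pi\big].$$

Clearly $l^o\le l^p$. If $l$ is $L$-Lipschitz in $v$, then so is $l^o$, since minima and averages preserve Lipschitz constants.

We write $R(h),R^o(h),R^p(h)$ for the expected losses of $h$ under $l,l^o,l^p$. A subscript, as in $R^o_S(h)$, denotes the average over a sample. We let $h^*$ minimize $R$ over $\mathcal H$. In [3], $R$ and $R^o_S$ are written $L_{\tilde m}$ and $L^f_{\tilde S}$.

**Definition 2.2 (RRL [3]).** Independently for $j=1,\dots,n$, draw $m$ pairs from $S$ with replacement and give each a fresh pseudo label. Apply a base learner to the resulting sample $T_j$, obtaining $h_j\in\mathcal H$. The output is $\hat h=\frac1n\sum_j h_j$.

The quantity to be bounded is
$$\Delta=\big|R(h^*)-R^o_S(\hat h)\big|.$$

### 2.2. Tools from Learning Theory

We use two standard facts.

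**Theorem 2.1 (Symmetrization; see [11, Lemma 26.2]).** *Let $z_1,\dots,z_m$ be i.i.d., and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of the $z_i$. For any uniformly bounded class $\mathcal G$ of real functions,*
$$\mathbb E\sup_{g\in\mathcal G}\Big(\mathbb Eg(z_1)-\frac1m\sum_i g(z_i)\Big)\le\frac2m\,\mathbb E\sup_{g\in\mathcal G}\sum_i\sigma_ig(z_i).$$

**Theorem 2.2 (McDiarmid's Inequality [9]).** *Let $F$ be a function of $N$ independent variables that changes by at most $c$ when one variable is changed. Then $F\le\mathbb EF+c\sqrt{N\ln(1/\delta)/2}$ with probability at least $1-\delta$.*

## 3. Generalization Bounds for RRL

Section 3.1 recalls the original bound and proves its literal form. Section 3.2 proves the corrected bound. Section 3.3 shows that the values of $K_n$ in both results are asymptotically optimal.

### 3.1. Generalization Bounds for RRL: The Original Statement

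The hardness of $\tilde m$ is measured in [3] by
$$\theta=\log_2\frac{2}{1+\max\{\phi,1-k_*\}}\in[0,1].$$
Here $\phi$ is the supremum of $\Pr(\pi(u)>0\mid x,y)$ over $u\ne y$, and $k_*$ is the infimum of $\Pr(\pi(y)=1\mid x,y)$. In both, $(x,y)$ ranges over the support of the distribution.

The hypotheses of [3, Theorem 3.5] are as follows:

- **(H1)** $\mathcal H$ is a bounded convex subset of a Hilbert space of functions $X\to\mathbb R^Y$, and $|h(x)|\le1$ for all $h\in\mathcal H$ and $x\in X$;
- **(H2)** $l$ takes values in $[0,1]$ and is $L$-Lipschitz in its first argument;
- **(H3)** $\mathcal H$ has finite Natarajan dimension $d$, and the law of a base model has a density on $\mathcal H$ with minimum $C>0$.

The reference measure in (H3) is not specified in [3]. We normalize it to have mass one, so that $C\le1$. For $r=\max\{n,d\}$, $\delta\in(0,1)$ and $\theta>0$, put
$$E_1=\Big(\frac1{\sqrt m}+\frac1{\sqrt n}\Big)\frac{|Y|L}{C}\sqrt{\ln\frac6\delta},\qquad E_2=\sqrt{\frac{r\ln(r|Y|^2/\theta^2)+\ln(3/\delta)}{m\theta}}.$$
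The theorem asserts that, with probability greater than $1-\delta$,
$$\Delta\le E_1+E_2+\sqrt{\frac{K_n+\ln(3m/\delta)}{2(m-1)}},\tag{1}$$
where $K_n$ depends only on $\tilde m$, $m$ and $r$. For $\theta=0$ the bound is infinite.

**Proposition 3.1 (The Statement as Printed).** *Under (H1)–(H3), inequality (1) holds with $K_n=2(m-1)$.*

*Proof.* Both risks in $\Delta$ lie in $[0,1]$, and the last term of (1) exceeds $1$. □

This proposition says nothing about the behavior of RRL. Its weakness comes from the hypotheses, which never require the base learner to fit the data.

### 3.2. Generalization Bounds for RRL: A Short Proof

To obtain an informative bound, we assume that:

- **(A1)** for some rescaling $\|\cdot\|$ of the Hilbert norm, $\mathcal H$ lies in the unit ball and $|f(x)|\le\|f\|$ for all $x$ and all $f$ in the space;
- **(A2)** $l$ is convex in its first argument;
- **(A3)** each $h_j$ minimizes $R_{T_j}$ over $\mathcal H$.

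When $\mathcal H$ is a ball of positive radius centered at the origin, (A1) follows from (H1). Kernel methods and convex surrogate losses are also the applications named in the discussion of the theorem in [3].

**Definition 3.1 (Belief Gap).** For $A\subseteq Y$, let $P_x(A)=\Pr(y\in A\mid x)$ and $Bel_x(A)=\Pr(\Gamma\subseteq A\mid x)$. The *belief gap* of $\tilde m$ is
$$\beta=\mathbb E\,\beta_x,\qquad\text{where }\ \beta_x=\max_{A\subseteq Y}\big(P_x(A)-Bel_x(A)\big).$$

Intuitively, $\beta$ measures how much of the probability of an event the annotation can fail to certify. It lies in $[0,1]$ and vanishes exactly when the labels are almost surely precise. Indeed, precise labels give $Bel_x=P_x$. Conversely, $\beta_x=0$ gives $\sum_u Bel_x(\{u\})\ge1$, so $\Gamma$, and hence the support of $\pi$, is almost surely a singleton.

**Example 3.1.** Let $|Y|=2$ and let $y$ be a function of $x$. Suppose that the annotator gives possibility $1$ to one class and $\eta<1$ to the other, preferring the wrong class with probability $\epsilon$, as in [3, Example 3.1]. The maximum is attained at $A=\{y\}$, so $\beta=1-(1-\epsilon)(1-\eta)$. Thus $\beta$ is small for an accurate and confident annotator, whereas $\theta=0$ for every $\eta>0$.

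The first lemma compares the three risks. It uses Dempster's representation of a lower expectation through level sets [4].

**Lemma 3.1.** *For every $h\in\mathcal H$, we have $R^o(h)\ge R(h)-\beta$ and $R^p(h)\le R(h)+\beta$.*

*Proof.* Fix $x$ and let $A_t=\{u:l(h(x),u)>t\}$. Conditionally on $x$, the risks $R,R^o,R^p$ are the integrals over $t\in[0,1]$ of
$$P_x(A_t),\qquad Bel_x(A_t),\qquad \Pr(y'\in A_t\mid x),$$
respectively. By definition, $Bel_x(A_t)\ge P_x(A_t)-\beta_x$. Since $y'\in\Gamma$, we also have
$$\Pr(y'\in A_t\mid x)\le1-Bel_x(Y\setminus A_t)\le P_x(A_t)+\beta_x.$$
Integrate over $t$ and $x$. □

The second lemma is a uniform convergence bound of a standard type [1, 8]. We follow Maurer's replacement argument, but choose one coordinate at random, which avoids Khintchine's inequality.

**Lemma 3.2.** *Assume (A1). Let $(x_i,w_i)$, $i\le m$, be i.i.d., and let $g(v,w)$ be bounded and $L$-Lipschitz in $v$. Then*
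$$\mathbb E\sup_{h\in\mathcal H}\Big(\mathbb Eg(h(x_1),w_1)-\frac1m\sum_ig(h(x_i),w_i)\Big)\le\rho:=\frac{2|Y|L}{\sqrt m}.$$

*Proof.* Fix the sample and write $g_i(h)=g(h(x_i),w_i)$. Let the $\sigma_i$ be uniform signs and the $u_i$ uniform elements of $Y$, all independent. Since the Euclidean norm is at most the $\ell_1$ norm,
$$g_i(h)-g_i(f)\le |Y|L\;\mathbb E_{u_i}\big|h^{u_i}(x_i)-f^{u_i}(x_i)\big|.$$
Hence, for any bounded $F:\mathcal H\to\mathbb R$,
$$\begin{aligned}
\mathbb E_{\sigma_i}\sup_h\big[F(h)+\sigma_ig_i(h)\big]
&=\tfrac12\sup_{h,f}\big[F(h)+F(f)+g_i(h)-g_i(f)\big]\\
&\le\tfrac12\,\mathbb E_{u_i}\sup_{h,f}\Big[F(h)+F(f)+|Y|L\,\big|h^{u_i}(x_i)-f^{u_i}(x_i)\big|\Big]\\
&=\mathbb E_{u_i,\sigma_i}\sup_h\big[F(h)+|Y|L\,\sigma_ih^{u_i}(x_i)\big].
\end{aligned}$$
In the last step, the absolute value can be dropped by the symmetry between $h$ and $f$.

Apply this for $i=1,\dots,m$ in turn, with $F$ the sum of the other terms. By (A1), $h^{u_i}(x_i)=\langle h,e_i\rangle$ for a vector $e_i$ of norm at most $1$ that depends only on $(x_i,u_i)$. Therefore
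$$\mathbb E\sup_h\sum_i\sigma_ig_i(h)\le|Y|L\;\mathbb E\Big\|\sum_i\sigma_ie_i\Big\|\le|Y|L\Big(\mathbb E\sum_i\|e_i\|^2\Big)^{1/2}\le|Y|L\sqrt m.$$
Theorem 2.1 completes the proof. □

**Theorem 3.1 (Generalization Bound for RRL).** *Assume (H1), (H2) and (A1)–(A3). For every $\tilde m$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta\le\beta+\frac{2|Y|L}{\sqrt m}+L\sqrt{\frac{2\ln(3/\delta)}{n}}+\sqrt{\frac{\ln(3/\delta)}{2m}}.\tag{2}$$

*Proof.* Write the right-hand side as $\beta+\rho+s_n+s_m$. Given $S$, the sample $T_j$ consists of $m$ independent draws from a distribution whose risk is $R^p_S$. By Lemma 3.2 and (A3),
$$\mathbb E[R^p_S(h_j)\mid S]\le\mathbb E[R_{T_j}(h_j)\mid S]+\rho\le\mathbb E[R_{T_j}(h^*)\mid S]+\rho=R^p_S(h^*)+\rho.$$

By Theorem 2.2, each of the following fails with probability at most $\delta/3$:
$$\frac1n\sum_jR^p_S(h_j)\le R^p_S(h^*)+\rho+s_n,\tag{3}$$
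$$R^p_S(h^*)\le R^p(h^*)+s_m,\tag{4}$$
$$\sup_{h\in\mathcal H}\big(R^o(h)-R^o_S(h)\big)\le\rho+s_m.\tag{5}$$
For (3), condition on $S$. The $h_j$ are then independent, and (H1) and (H2) give $c=2L/n$. For (4) and (5), take $c=1/m$, and bound the expectation in (5) by Lemma 3.2.

Suppose that all three hold. Using $l^o\le l^p$, then convexity, then (3) and (4), and finally Lemma 3.1,
$$R^o_S(\hat h)\le R^p_S(\hat h)\le\frac1n\sum_jR^p_S(h_j)\le R^p(h^*)+\rho+s_n+s_m\le R(h^*)+\beta+\rho+s_n+s_m.$$
In the other direction, $\hat h\in\mathcal H$ because $\mathcal H$ is convex. So (5) and Lemma 3.1 give
$$R^o_S(\hat h)\ge R^o(\hat h)-\rho-s_m\ge R(\hat h)-\beta-\rho-s_m\ge R(h^*)-\beta-\rho-s_m.\qquad\square$$

Thus, the bound needs neither (H3) nor $\theta>0$. If the base learner minimizes $R_{T_j}$ only up to an error $\varepsilon$, the same proof adds $\varepsilon$ to (2). Recovering the exact form of (1) is now a matter of comparing constants.

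**Corollary 3.1.** *Under (H1)–(H3) and (A1)–(A3), inequality (1) holds with probability greater than $1-\delta$ for $K_n=2(m-1)\beta^2$.*

*Proof.* We may assume $E_2<1$, since $\Delta\le1$. Then $m>n\ln(4n)+1$. The inequality $\ln t\ge3-e^2/t$ gives $n\ln(4n)>3n-2$, so $m\ge3n$.

Let $\lambda=\sqrt{\ln(6/\delta)}>4/3$. Since $(1-1/\sqrt2)\sqrt3>1/2$, we have $1/\sqrt n\ge1/\sqrt{2n}+1/(2\sqrt m)$. Hence
$$E_1\ge|Y|L\lambda\Big(\frac{3}{2\sqrt m}+\frac1{\sqrt{2n}}\Big)\ge\frac{2|Y|L}{\sqrt m}+L\lambda\sqrt{\frac2n}.$$
Also $E_2\ge\sqrt{\ln(3/\delta)/m}\ge\lambda/\sqrt{2m}$, and the last term of (1) is at least $\beta$. Apply Theorem 3.1 with $\delta/2$ in place of $\delta$. □

### 3.3. Generalization Bounds for RRL: Impossibility Results

In [3], $K_n$ is the expected Kullback–Leibler divergence of a probability vector on $n$ points from the uniform one, and so is at most $\ln n$. The next result shows that it must instead grow linearly in $m$.

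**Theorem 3.2 (Optimality of $K_n$).** *Fix any $\tilde m$ with $\theta>0$. Let $n=\lceil\sqrt m\rceil$ and $m\to\infty$.*

1. *If $\beta>0$, there are a class, a loss and a base learner satisfying (H1)–(H3) and (A1)–(A3) for which (1) requires $K_n\ge(2\beta^2-o(1))m$. In particular, (1) is false with $K_n\le\ln n$.*
2. *If (1) is to hold under (H1)–(H3) alone, with $K_n$ depending only on $\tilde m,m,r$, then $K_n\ge(2-o(1))m$.*

*Proof.* Take $\delta=1/2$. In both constructions $C$ and $L$ do not depend on $m$, and $d\le1$. Hence $r=n$ and $E_1+E_2\to0$. Consequently, if $\Delta\to\gamma$ in probability, then (1) requires $\liminf K_n/(2m)\ge\gamma^2$.

For the first claim, let $A(x)$ attain the maximum defining $\beta_x$. We can take $A(x)\ne Y$, because $Y$ and $\emptyset$ give the same value. Let $b(x)$ be the indicator vector of $Y\setminus A(x)$, let $\mathbf 1$ be the all-ones vector, and put $c=1/(2\sqrt{|Y|})$.

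Since $\beta>0$, the functions $b$ and $\mathbf 1$ are linearly independent. Give the space of functions $f_{s,t}=c(sb+t\mathbf 1)$ the Hilbert norm $\|f_{s,t}\|^2=(s^2+t^2)/2$. Then
$$|f_{s,t}(x)|\le\tfrac12(|s|+|t|)\le\|f_{s,t}\|,$$
so $\mathcal H=\{f_{1,t}:0\le t\le1\}$ satisfies (H1) and (A1). All its members induce the same classifier, so $d=0$.

On the convex set $V=\{v:\max_uv_u-\min_uv_u\le c\}$, use the scaled perceptron loss
$$l(v,y)=\big(\max_uv_u-v_y\big)/c.$$
It satisfies (H2) and (A2). For every $h\in\mathcal H$, the loss $l(h(x),y)$ equals $1$ if $y\in A(x)$ and $0$ otherwise. A learner that chooses $t$ uniformly therefore satisfies (A3), and satisfies (H3) with $C=1$. By the law of large numbers,
$$R(h^*)-R^o_S(\hat h)\to\mathbb E\,P_x(A(x))-\mathbb E\,Bel_x(A(x))=\beta.$$

For the second claim, fix a unit vector $e$. Let $\mathcal H$ consist of the constant functions $te$ with $t\in[0,1]$, and let $l(te,y)=t$. The learner ignores its input and draws $t$ with density $C+(1-C)(q+1)t^q$, where $0<C<1$ and $q\ge1$. Then (H1)–(H3) hold, $R(h^*)=0$, and
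$$\Delta\to\frac C2+(1-C)\frac{q+1}{q+2}.$$
This limit is arbitrarily close to $1$ for small $C$ and large $q$. □

The first construction does not depend on the randomization of the learner. Shrinking the class to $\{f_{1,0}\}$ gives a deterministic learner with $C=1$ and the same $\Delta$. The following example also shows that no other algorithm or empirical risk can make the gap vanish in general.

**Example 3.2.** Let $X$ be a single point and $Y=\{0,1\}$. The observed label is the indicator of $\{0\}$, $\{1\}$ or $Y$, each with probability $1/3$. When it is $Y$, the true label is $0$ under $\tilde m_1$ and uniform under $\tilde m_2$. Both distributions have $k_*=1$ and $\phi\le1/2$, so $\theta\ge\log_2(4/3)$.

Fix $a\in[0,1]$, and take the hypotheses $h_t=(1-t,t)$ for $0\le t\le a$, with loss $1-v_y$. The risk of $h_t$ is $(1+t)/3$ under $\tilde m_1$ and $1/2$ under $\tilde m_2$, so the optimal risks are $1/3$ and $1/2$. Yet any statistic $Z$ of the sample, randomized or not, has the same law in both cases. One of the events $Z\ge5/12$ and $Z\le5/12$ has probability at least $1/2$. Hence, for every $m$, under one of the two distributions $|Z-R(h^*)|\ge1/12$ with probability at least $1/2$.

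This example locates a failing step in the original proof. That proof bounds the difference between a true risk and an optimistic empirical risk by a vanishing quantity, using Theorem 3.1 of [3]. For $a=0$, the example has a single classifier and its loss is the 0-1 loss. It therefore contradicts that theorem as stated in [3]. The result of Liu and Dietterich [7] is unaffected, because it assumes realizability.

## 4. Conclusion

The generalization bound for RRL is trivially true as printed and false with its intended value of $K_n$. For kernel classes, convex losses and empirical risk minimization, a level-set comparison and one uniform convergence estimate prove it with $K_n=2(m-1)\beta^2$. No asymptotically smaller value depending only on $\tilde m$, $m$ and $r$ is possible. Two questions remain:

- Theorem 3.2 shows that some condition on the base learner, such as (A3), is necessary. We do not know how far (A1) and (A2) can be weakened when (H3) is retained.
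- The belief gap is a worst case over classes and losses. It would be useful to know when calibration of the pseudo label distribution [5] gives a smaller penalty for a fixed loss.

## References

[1] Bartlett, P. L., & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3, 463–482.

[2] Breiman, L. (1996). Bagging predictors. *Machine Learning*, 24, 123–140.

[3] Campagner, A. (2023). Learning from fuzzy labels: Theoretical issues and algorithmic solutions. *International Journal of Approximate Reasoning*. Statements and numbering refer to the preprint, boa.unimib.it/handle/10281/433378.

[4] Dempster, A. P. (1967). Upper and lower probabilities induced by a multivalued mapping. *Annals of Mathematical Statistics*, 38, 325–339.

[5] Dubois, D., Prade, H., & Sandri, S. (1993). On possibility/probability transformations. In *Fuzzy Logic: State of the Art* (pp. 103–112). Springer.

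[6] Hüllermeier, E. (2014). Learning from imprecise and fuzzy observations: Data disambiguation through generalized loss minimization. *International Journal of Approximate Reasoning*, 55, 1519–1534.

[7] Liu, L.-P., & Dietterich, T. G. (2014). Learnability of the superset label learning problem. In *Proceedings of the 31st International Conference on Machine Learning* (pp. 1629–1637). PMLR.

[8] Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

[9] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* (pp. 148–188). Cambridge University Press.

[10] Rahimi, A., & Recht, B. (2008). Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. *Advances in Neural Information Processing Systems*, 21.

[11] Shalev-Shwartz, S., & Ben-David, S. (2014). *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

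[12] Tolstikhin, I. O., & Seldin, Y. (2013). PAC-Bayes-empirical-Bernstein inequality. *Advances in Neural Information Processing Systems*, 26.

[13] Wang, K., & Chau, S. L. (2026). Epistemic learning from imprecise annotation. arXiv:2609.34285.

[14] Wang, W., Wu, D.-D., Wang, J., Niu, G., Zhang, M.-L., & Sugiyama, M. (2025). Realistic evaluation of deep partial-label learning algorithms. In *International Conference on Learning Representations*. arXiv:2502.10184.
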